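\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\oa}{\mathsf{a}}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\od}{\mathsf{d}}

\begin{document}
\title{\Large\bf A Short Solution of the Linear-quadratic Mean-Field Stackelberg Game with Random Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} Gou, Huang and Wang introduced a scalar linear-quadratic mean-field Stackelberg game with two followers and a leader who exits at a random time. We keep their assumptions: bounded coefficients, positive weights, equal ratios $b_i^2/q_i$ for the followers, immersion, and a bounded exit intensity. We give a short proof that the game has a unique open-loop Stackelberg solution, described by a uniquely solvable linear forward-backward system. The proof rests on one duality lemma and one explicit operator inverse. It uses neither Riccati equations nor backward induction. An example shows that the equations of the original theorem need corrections, and it is the corrected theorem that we prove.
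\end{minipage}
\end{center}

\section{Introduction}

In a Stackelberg game the leader commits to a control first, and she chooses it knowing that the followers will answer with a Nash equilibrium. Simaan and Cruz \cite{SC} solved deterministic linear-quadratic games with one follower in a Hilbert space setting. Yong \cite{Y} treated the stochastic case by Riccati equations. Bensoussan, Chen and Sethi \cite{BCS} took the follower's forward-backward system as the leader's state equation.

A mean-field game with two followers was studied by Wang and Zhang \cite{WZ}. When the coefficients are random, the usual splitting of the state into its mean and a centred part no longer gives closed equations. For control problems, Wei, Yong and Yu \cite{WYY} and Wei and Yong \cite{WY} deal with this by regarding weighted means as operator coefficients. For games with one follower in a Brownian filtration, Yang, Xiong and Wang \cite{YXW} obtain a Riccati-free optimality system through Lagrange multipliers.

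An unforeseen exit is usually modelled by progressive enlargement of filtration \cite{AJ,P}. In this framework Gou, Huang and Wang \cite{GHW} posed a mean-field game with two followers and an exiting leader. Their main result \cite[Theorem 3.5]{GHW} expresses the Stackelberg solution through linear forward-backward systems. Their proof, the only one known to us, works backwards through two stages. On each stage it uses a maximum principle, four Riccati equations and a pair of backward equations. It also computes a continuation value, and it ends with a verification argument for the leader. The following example shows that the printed equations have to be amended.

\begin{example}\label{ex:intro}
Let $dX=(v_1+v_2)dt$ and $X(0)=1$. Follower $i$ minimizes
\[
\E\Big[\int_0^T(X^2+\overline X^2+v_i^2)dt+X^2(T)\Big],
\]
where $\overline X$ is the mean-field term. The leader does not affect the state and exits at an independent exponential time of rate one. This game has exactly one solution, but the first-stage system of \cite[Theorem 3.3]{GHW} has no adapted solution. Example \ref{ex:counter} gives the calculation.
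\end{example}

Our purpose is to prove the corrected theorem by a short argument, with no additional assumption. The argument has three features: (i) the intensity turns the exit penalty into a running cost, so the game need not be cut into stages; (ii) the Nash conditions add up to one equation for the total input, whose operator has an explicit inverse $G$; (iii) the leader minimizes a coercive quadratic functional, and $G^*$ produces her adjoint equation. Unique solvability of the leader's system, which is not proved in \cite{GHW}, follows at the same time.

The ingredients are known. The Hilbert space method comes from \cite{SC} and, for stochastic games, from \cite{MY,SWW}. Operator coefficients are used as in \cite{WYY,WY}, and forward-backward duality goes back to Bismut \cite{Bi}. Adding the players' adjoint equations is Hamad\`ene's device \cite{H}; see \cite{CDH} for mean-field games. The leader's system has the form found in \cite{BCS}, and the use of the intensity is standard in credit risk \cite{AJ}. Our contribution is to combine these into a short complete proof for this game, and to identify the corrections.

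Section 2 states the game. Subsections 3.1 and 3.2 complete the proof of the main result, Theorem \ref{main}. Subsection 3.3, which that proof does not need, recovers the stagewise and Riccati formulas of \cite{GHW} in corrected form, under the conditions stated there. Section 4 concludes.

\section{Problem Formulation}

Fix $T>0$. Let $\mathcal F$ be the augmented filtration generated by a one-dimensional Brownian motion $B$ and an independent initial $\sigma$-algebra $\mathcal F_0$. Let $\tau_0>0$ be a random time, and let $\FF$ be the smallest right-continuous enlargement of $\mathcal F$ for which it is a stopping time. Write
\[
\tau=\tau_0\wedge T,\qquad \chi(t)=\I_{t<\tau},\qquad \E_0=\E[\,\cdot\,|\FF_0].
\]
The index $i\in\{1,2\}$ denotes a follower, and $j\in\{0,1,2\}$ any player, the leader being $0$. Given $x_0\in L^2(\mathcal F_0)$, the state satisfies
\begin{equation}\label{state}
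dX=(aX+\overline a\overline X+w)dt+(cX+\overline c\overline X)dB,\quad X(0)=x_0,\qquad w=b_0v_0+b_1v_1+b_2v_2,
\end{equation}
where $b_0=0$ on $[\tau,T]$. The mean-field term $\overline X=\Pi X$ is
\begin{equation}\label{Pi}
\Pi X(t)=\chi(t)m(t)+(1-\chi(t))\E[X(t)|\FF_\tau],\qquad m(t)=\E_0[\rho(t)X(t)].
\end{equation}
We always take jointly measurable versions of conditional expectations.

The weight $\rho$ is any fixed bounded progressive process, and $\rho=1$ is the definition in \cite[Section 2]{GHW}. We allow a weight because \cite[Section 3]{GHW} also averages processes defined only up to $\tau$. Such a mean can be read with $\rho=\chi$, or with the \emph{survival weight} $\rho=\chi/\E_0\chi$, which conditions on $\{t<\tau\}$. The main theorem covers all three readings.

\begin{defn}
The objective functions are
\begin{align*}
J_i&=-\tfrac12\E_0\Big[\int_0^T(p_iX^2+\overline p_i\overline X^2+q_iv_i^2)dt+r_iX^2(T)\Big],\\
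J_0&=-\tfrac12\E_0\Big[\int_0^\tau(p_0X^2+\overline p_0\overline X^2+q_0v_0^2)dt+r_0(\tau)Y^2(\tau)\Big].
\end{align*}
Here the leader's state $Y$ equals $X$ before $\tau$ and jumps if she exits:
\[
Y(\tau)=X(\tau)+\I_{\tau_0\le T}\,(d_0X+\overline d_0m)(\tau).
\]
\end{defn}

\begin{prob}\label{game}
Let $\VV$ consist of the $\FF$-progressive processes $v$ with $\E_0\int_0^Tv^2dt<\infty$ a.s., and let $\VV_0=\chi\VV$. For each $v_0\in\VV_0$, find a Nash equilibrium $(v_1,v_2)\in\VV^2$: each $v_i$ attains the essential supremum of $J_i$ when the other two controls are fixed. Then find $v_0^*\in\VV_0$ attaining the essential supremum of $J_0$ when the followers reply in this way. The control $v_0^*$ and the reply $(v_1^*,v_2^*)$ form a Stackelberg solution.
\end{prob}

The hypotheses of \cite{GHW} are in force throughout.

\begin{assumption}\label{ass}
Each of $a,\overline a,c,\overline c,b_j,p_i,\overline p_i,q_i$ equals one deterministic function on $[0,\tau)$ and another on $[\tau,T]$. The remaining coefficients are deterministic. Moreover:
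\begin{enumerate}
\item[(A)] the functions defining $a,\overline a,c,\overline c,b_j,d_0,\overline d_0$ are bounded and measurable;
\item[(B)] those defining $p_j,\overline p_j,q_j,r_0$ are continuous and positive on $[0,T]$, and $r_1,r_2>0$;
\item[(C)] $b_1^2/q_1=b_2^2/q_2=:l$;
\item[(D)] every $\mathcal F$-martingale is an $\FF$-martingale;
\item[(E)] $A(t)=\I_{\tau_0\le t}-\int_0^{t\wedge\tau}\gamma\,ds$ is an $\FF$-martingale on $[0,T]$ for a bounded predictable $\gamma\ge0$.
\end{enumerate}
\end{assumption}

\begin{remark}
By (D), $B$ is an $\FF$-Brownian motion. By (E), every predictable $h\ge0$ satisfies
\begin{equation}\label{comp}
\E[h(\tau_0)\I_{\tau_0\le T}]=\E\int_0^\tau\gamma h\,dt.
\end{equation}
Taking $\E_0$ in (E) also gives $\mathbb P(\tau_0>t|\FF_0)\ge e^{-\|\gamma\|_\infty t}$, so the survival weight is bounded. In \cite{GHW} the jumps of $A$ and $Y$ are written with $\I_{\tau\le t}$. The same estimate shows that a time bounded by $T$ cannot have a bounded intensity on $[0,T]$. We therefore read that indicator as $\I_{\tau_0\le t}$.
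\end{remark}

\section{Main results}

We first solve the game for square-integrable controls and expected payoffs $\E J_j$. We return to Problem \ref{game} at the end of Subsection 3.2.

Let $\HH$ be the Hilbert space of progressive processes with inner product $\langle f,h\rangle=\E\int_0^Tfh\,dt$, and let $\HH_0=\chi\HH$. Bounded processes act on $\HH$ by multiplication. By Jensen's inequality, $\E|\Pi X(t)|^2\le C\,\E|X(t)|^2$. Thus $\Pi$ is bounded on $\HH$, and its adjoint is
\[
\Pi^*f(t)=\rho(t)\E_0[\chi(t)f(t)]+(1-\chi(t))\E[f(t)|\FF_\tau].
\]
Put $\oa=a+\overline a\Pi$, $\oc=c+\overline c\Pi$ and $\od=1+d_0+\overline d_0\Pi$. After applying \eqref{comp} to $h=r_0((1+d_0)X+\overline d_0m)^2$, all three payoffs take the form
\begin{equation}\label{normal}
-2\E J_j=\langle q_jv_j,v_j\rangle+(X,X)_j,\qquad (X,X')_j:=\langle S_jX,X'\rangle+\E[g_jX(T)X'(T)],
\end{equation}
where
\begin{align*}
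S_i&=p_i+\Pi^*\overline p_i\Pi, & g_i&=r_i,\\
S_0&=\chi p_0+\Pi^*\chi\overline p_0\Pi+\od^*\chi\gamma r_0\od, & g_0&=r_0(T)\I_{\tau_0>T}.
\end{align*}
Each form $(\cdot,\cdot)_j$ is symmetric and nonnegative.

Below, $N$ and $N_j$ denote square-integrable martingales that start at zero and are orthogonal to $B$. All other unknown processes lie in $\HH$. We use the Kunita--Watanabe decomposition \cite{KW}: every square-integrable martingale is uniquely the sum of its initial value, an integral $\int Q\,dB$ with $Q\in\HH$, and such an $N$.

\begin{lemma}\label{dual}
For $x\in L^2(\FF_0)$, $\xi\in L^2(\FF_T)$ and $w,f\in\HH$, the equations
\begin{align}
dX&=(\oa X+w)dt+\oc X\,dB, & X(0)&=x,\label{F}\\
dP&=(f-\oa^*P-\oc^*Q)dt+Q\,dB+dN, & P(T)&=-\xi\label{B}
\end{align}
have unique solutions. The maps from the data to $X$, $X(T)$ and $P$ are linear and bounded. If $x=0$, then
\begin{equation}\label{duality}
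\langle f,X\rangle+\E[\xi X(T)]=-\langle P,w\rangle.
\end{equation}
\end{lemma}

\begin{proof}
For $U\in\HH$ let $\Gamma U(t)=\int_0^t\oa U\,ds+\int_0^t\oc U\,dB$. Iterating $\E|\Gamma U(t)|^2\le C\int_0^t\E|U|^2ds$ gives $\|\Gamma^n\|^2\le(CT)^n/n!$. Hence $I-\Gamma$, and with it $I-\Gamma^*$, has a bounded inverse. This solves \eqref{F}, which reads $(I-\Gamma)X=x+\int_0^\cdot w\,ds$.

For $h\in\HH$, the equation $dP=h\,dt+Q\,dB+dN$, $P(T)=-\xi$, has exactly one solution. It is given by $P(t)=-\E[\xi+\int_t^Th\,ds|\FF_t]$ and the Kunita--Watanabe decomposition. It\^o's formula for the product of $P$ and $\Gamma U$ gives
\[
-\E[\xi\,\Gamma U(T)]=\langle\Gamma^*h+\oa^*P+\oc^*Q,U\rangle\qquad(U\in\HH).
\]
The local martingales here are martingales, because both factors have square-integrable suprema and martingale parts. By the Riesz theorem, the left side is $\langle e,U\rangle$ for some $e\in\HH$ depending boundedly on $\xi$ alone. Thus $\oa^*P+\oc^*Q=e-\Gamma^*h$. Equation \eqref{B} therefore reads $(I-\Gamma^*)h=f-e$ and has a unique solution. Finally, It\^o's formula for $PX$ gives \eqref{duality}.
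\end{proof}

For a solution $X$ of \eqref{F}, let $L_jX$ be the process $P$ in \eqref{B} with $f=S_jX$ and $\xi=g_jX(T)$. Split the state as $X=X^\circ+X^w$, where the two terms solve \eqref{F} with data $(x_0,0)$ and $(0,w)$. Set
\[
k_j=L_jX^\circ,\qquad K_jw=-L_jX^w,\qquad\text{so that}\quad L_jX=k_j-K_jw.
\]
By \eqref{duality}, $(X^\circ,X^w)_j=-\langle k_j,w\rangle$ and $(X^{w'},X^w)_j=\langle K_jw',w\rangle$. Hence $K_j$ is bounded, symmetric and nonnegative, and \eqref{normal} becomes
\begin{equation}\label{quad}
-2\E J_j=\langle q_jv_j,v_j\rangle+\langle K_jw,w\rangle-2\langle k_j,w\rangle+(X^\circ,X^\circ)_j .
\end{equation}

\subsection{Nash equilibrium for followers}

Fix $v_0\in\HH_0$. Since \eqref{quad} is convex in $v_i$, the pair $(v_1,v_2)$ is a Nash equilibrium exactly when both gradients vanish:
\begin{equation}\label{nash}
q_iv_i=b_i(k_i-K_iw),\qquad i=1,2.
\end{equation}
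Multiply by $b_i/q_i$ and add. With $K=K_1+K_2$ and $k=k_1+k_2$, condition (C) gives
\begin{equation}\label{agg}
(I+lK)w=b_0v_0+lk.
\end{equation}
Conversely, if $w$ solves \eqref{agg}, the controls defined by \eqref{nash} have total input $w$.

Let $s=\sqrt l$. The symmetric operator $I+sKs\ge I$ is invertible. Multiplying out on either side shows that
\begin{equation}\label{G}
G:=I-s(I+sKs)^{-1}sK
\end{equation}
is the inverse of $I+lK$. So there is exactly one Nash equilibrium, and its total input is $w=G(b_0v_0+lk)$.

In terms of $P_i=L_iX$, condition \eqref{nash} says $v_i=q_i^{-1}b_iP_i$, and \eqref{agg} says $w=l(P_1+P_2)+b_0v_0$. Thus \eqref{agg} is equivalent to the system
\begin{equation}\label{followers}
\left\{
\begin{aligned}
dX&=[\oa X+l(P_1+P_2)+b_0v_0]dt+\oc X\,dB, & X(0)&=x_0,\\
dP_i&=[S_iX-\oa^*P_i-\oc^*Q_i]dt+Q_i\,dB+dN_i, & P_i(T)&=-g_iX(T),
\end{aligned}\right.
\end{equation}
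which is therefore uniquely solvable.

\subsection{Stackelberg solution of the game with random exit time}

Insert $w=G(b_0v_0+lk)$ into \eqref{quad} for $j=0$. The result is a continuous quadratic functional on $\HH_0$, whose quadratic part is
\[
q_0+b_0G^*K_0Gb_0\ge\min q_0>0.
\]
It has a unique minimizer, namely the unique zero of its gradient:
\begin{equation}\label{lead}
q_0v_0=b_0P_0,\qquad P_0:=G^*(k_0-K_0w)=G^*L_0X.
\end{equation}
Since $G^*=(I+Kl)^{-1}$, the process $P_0$ is characterized by $P_0=L_0X-K(lP_0)$. With $Z=X^{lP_0}$ this reads $P_0=L_0X+L_1Z+L_2Z$, that is,
\begin{equation}\label{leader}
\left\{
\begin{aligned}
&dZ=[\oa Z+lP_0]dt+\oc Z\,dB,\\
&dP_0=[S_0X+(S_1+S_2)Z-\oa^*P_0-\oc^*Q_0]dt+Q_0\,dB+dN_0,\\
&Z(0)=0,\qquad P_0(T)=-g_0X(T)-(g_1+g_2)Z(T).
\end{aligned}\right.
\end{equation}
Consequently \eqref{followers}, \eqref{leader} and $v_0=q_0^{-1}b_0P_0$ together have exactly one solution, and it gives the leader's optimal control.

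It remains to pass to conditional payoffs and to the sets $\VV,\VV_0$. Multiplication by a bounded $\FF_0$-measurable variable $\zeta$ commutes with $\Pi$, $\Pi^*$ and all integrals. Multiplying $x_0$ and the controls by $\zeta$ therefore multiplies each $J_j$ by $\zeta^2$. By uniqueness in the systems above, the followers' reply scales with $(x_0,v_0)$, and the leader's optimum scales with $x_0$.

Taking $\zeta=\I_F$ with $F\in\FF_0$ shows that payoffs and replies on $F$ depend only on the data on $F$. Suppose that a deviation raises a conditional payoff on such a set of positive probability. Then deviating only on $F$ raises the expected payoff. So optimality in expectation implies conditional optimality, and the converse follows by taking expectations.

Finally, any finite family of controls in $\VV$ is carried into $\HH$ by the strictly positive factor
\[
\zeta=\Big(1+\sum_v\E_0\int_0^Tv^2dt\Big)^{-1/2}.
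\]
For such controls, \eqref{state} and \eqref{followers} are solved by multiplying the data by $\zeta$ and dividing the solution by $\zeta$. Each optimality inequality, and each comparison of two solutions, involves only finitely many controls and is unchanged by this scaling. Existence and uniqueness therefore extend to $\VV$ and $\VV_0$. We have proved the main theorem.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, and let $\rho$ be any bounded progressive weight.
\begin{enumerate}
\item[(i)] For every $v_0\in\VV_0$, the followers have a unique Nash equilibrium. It is $v_i=q_i^{-1}b_iP_i$, with $P_i$ given by \eqref{followers}.
\item[(ii)] The system \eqref{followers}, \eqref{leader} with $v_0=q_0^{-1}b_0P_0$ has a unique square-integrable solution. Problem \ref{game} has the unique Stackelberg solution
\[
v_j^*=q_j^{-1}b_jP_j,\qquad j=0,1,2.
\]
\end{enumerate}
\end{thm}

\subsection{The solution at the first and second stages}

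We now compare Theorem \ref{main} with the formulas of \cite{GHW}. Here we use Kusuoka's representation theorem \cite{K} (see also \cite[Chapter 3]{AJ}). It states that, under (D) and (E), every martingale $N$ as above equals $\int R\,dA$ for some predictable $R$. In particular, $N$ is constant after $\tau$.

Subproblems 3.1--3.3 of \cite{GHW} define what we call the \emph{stagewise game}. At the second stage, the followers play a Nash game on $[\tau,T]$ from the state $X(\tau)$, with payoffs and admissibility conditional on $\FF_\tau$. At the first stage, the three players play a Stackelberg game on $[0,\tau]$. There each follower receives his second-stage equilibrium payoff as terminal payoff. We take $\rho=0$ on $[\tau,T]$, so that the first-stage equation does not involve second-stage controls.

\begin{thm}\label{stages}
Let Assumption \ref{ass} hold, and let $\rho=0$ on $[\tau,T]$. The second-stage game has the unique equilibrium $v_i=q_i^{-1}b_iP_i$, given by \eqref{followers} on $[\tau,T]$. Its payoffs are $-\frac12\widehat g_iX^2(\tau)$, where $\widehat g_i\ge0$ is bounded and $\FF_\tau$-measurable. Theorem \ref{main} holds for the first-stage game, with $\tau$ and $\widehat g_i$ in place of $T$ and $g_i$ in \eqref{followers} and \eqref{leader}.
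\end{thm}

\begin{proof}
Now $\Pi$ commutes with $\chi$, so it acts on each of the two stages separately. Lemma \ref{dual} and the arguments after it do not use that the endpoints are deterministic. They need only that the terminal weights be bounded, nonnegative and known at the final time.

Apply them on $[\tau,T]$, with $\FF_\tau$ in place of $\FF_0$. By scaling, the equilibrium from $X(\tau)$ is $X(\tau)$ times the equilibrium from $1$, which gives the form of the payoffs. The solution map is bounded, so starting from $\I_F$ gives $\E[\widehat g_i\I_F]\le C\,\mathbb P(F)$ for all $F\in\FF_\tau$. Hence $\widehat g_i\le C$. Since $g_0X(T)=g_0X(\tau)$, the same arguments now apply on $[0,\tau]$.
\end{proof}

From now on let $\rho$ be the survival weight. Then $\Pi=\Pi^*=\Pi^2$, and $\Pi$ commutes with $\chi$ and with deterministic functions. Hence $\oa$, $\oc$ and $S_i=p_i+\overline p_i\Pi$ are symmetric and commute. The second-stage system is that of \cite[Theorem 3.1]{GHW}. The followers' first-stage system is that of \cite[Theorem 3.3]{GHW}, with the term $dN_i$ added.

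The leader's formula in \cite{GHW} comes from ours by a change of variables. For deterministic absolutely continuous functions $\psi_{i,1},\psi_{i,2}$, put $\Psi_i=\psi_{i,1}+\psi_{i,2}\Pi$ and $\Psi=\Psi_1+\Psi_2$. Given continuous deterministic functions $\kappa_i\le0$, consider
\begin{equation}\label{ric}
\Psi_i'+2\oa\Psi_i+\psi_{i,1}\oc^2+l\Psi_i\Psi-S_i+\gamma(\kappa_i-\Psi_i)=0\quad\text{a.e. on }[0,\tau),\qquad \Psi_i(T)=\kappa_i(T).
\end{equation}
This stands for the four scalar equations obtained by comparing coefficients of $1$ and $\Pi$. Let $\Phi_i=\varphi_{i,1}+\varphi_{i,2}\Pi$ solve the same equations on $[0,T]$ with second-stage coefficients, $\gamma=0$ and $\Phi_i(T)=-r_i$. Put $\Phi=\Phi_1+\Phi_2$.

\begin{lemma}\label{riccati}
The functions $\varphi_{i,1},\varphi_{i,2}$ exist, and $\varphi_{i,1}+\varphi_{i,2}\le0$. If $\gamma$ is deterministic, \eqref{ric} is solvable.

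For arbitrary $\gamma$, let $\Psi_i$ solve \eqref{ric} and let $X$ solve \eqref{F}. Define $W_i=W_i[X]$ to be $\Psi_iX$ on $[0,\tau)$ and $\kappa_i(\tau)X(\tau)$ at $\tau$. Then, on $[0,\tau]$, for some predictable $\theta_i$,
\begin{equation}\label{W}
dW_i=[S_iX-\oa W_i-\oc(\psi_{i,1}\oc X)+\Psi_i(w-l\Psi X)]dt+\psi_{i,1}\oc X\,dB+\theta_i\,dA.
\end{equation}
On $[\tau,T]$, the process $\Phi_iX$ satisfies the same equation with $\varphi,\Phi$ in place of $\psi,\Psi$.
\end{lemma}

\begin{proof}
Let $\gamma$ be deterministic. Substituting $0$ and then $1$ for $\Pi$ gives two successive systems
\[
y_i'+[e+l(y_1+y_2)]y_i=f_i,\qquad y_i(T)\le0,
\]
with $e$ bounded. In the first, $y_i=\psi_{i,1}$ and $f_i=p_i-\gamma\kappa_i$. In the second, $y_i=\psi_{i,1}+\psi_{i,2}$ and $f_i=p_i+\overline p_i-\gamma\kappa_i-(c+\overline c)^2\psi_{i,1}$. If $f_i\ge0$, variation of constants gives $y_i\le0$ on the maximal interval of existence. The bracket is then at most $e$, so the same formula bounds $y_i$. Both systems are thus solvable on $[0,T]$. This also applies to $\Phi_i$.

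For the second assertion, (E) shows that $\I_{t<\tau_0}X$ has drift $\chi(\oa X+w-\gamma X)$ and that $\I_{t<\tau_0}$ has drift $-\chi\gamma$. Differentiating $m=\E_0[\chi X]/\E_0\chi$ gives
\[
m'=\Pi\big(\oa X+w-\gamma(X-\overline X)\big)\quad\text{on }[0,\tau).
\]
By \eqref{ric}, $\gamma\psi_{i,2}$ agrees there with a deterministic function. Hence $\psi_{i,2}\Pi(\gamma(X-\overline X))=0$. After its jump at $\tau_0$ is compensated, $W_i$ therefore has drift
\[
\Psi_i'X+\Psi_i(\oa X+w)+\gamma(\kappa_i-\Psi_i)X.
\]
Now \eqref{ric} gives \eqref{W}. On $[\tau,T]$ we have $\overline X{}'=\Pi(\oa X+w)$, and the calculation is the same without the jump.
\end{proof}

Work on $[\tau,T]$ and subtract \eqref{W} from \eqref{followers}. The difference $P_1+P_2-\Phi X$ solves \eqref{B} with zero data and with $\oa+l\Phi$ in place of $\oa$, so it vanishes. Thus $w=l\Phi X$. The same uniqueness argument then gives $P_i=\Phi_iX$ and, from \eqref{leader}, $P_0+g_0X(\tau)=\Phi Z$. Since $\Pi$ is the identity at time $\tau$, the solution of Problem \ref{game} satisfies
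\begin{equation}\label{junction}
P_i(\tau)=\kappa_i(\tau)X(\tau),\qquad P_0(\tau)=-g_0X(\tau)+(\kappa_1+\kappa_2)(\tau)Z(\tau)
\end{equation}
with $\kappa_i=\varphi_{i,1}+\varphi_{i,2}$.

Because $w=l\Phi X$, the first two moments of $X$ given $\FF_\tau$ solve linear ordinary differential equations with deterministic coefficients. Hence $-\widehat g_i=\widehat\kappa_i(\tau)$ for a continuous deterministic function $\widehat\kappa_i\le0$. This is the value coefficient called $\kappa_{i,1}$ in \cite[Theorem 3.2]{GHW}; the other two coefficients there are zero. By Theorem \ref{stages}, the stagewise solution satisfies \eqref{junction} with $\kappa_i=\widehat\kappa_i$.

\begin{thm}\label{form}
Let Assumption \ref{ass} hold, and let $\rho$ be the survival weight. Take $\kappa_i=\varphi_{i,1}+\varphi_{i,2}$ for Problem \ref{game}, and $\kappa_i=\widehat\kappa_i$ for the stagewise game. Suppose that \eqref{ric} has a deterministic solution, as it does when $\gamma$ is deterministic. Then, on $[0,\tau)$,
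\[
v_i^*=q_i^{-1}b_i(\Psi_iX+\alpha_i),\qquad v_0^*=q_0^{-1}b_0(P+\Psi Z),
\]
where the processes form the unique square-integrable solution on $[0,\tau]$ of
\begin{equation}\label{orig}
\left\{
\begin{aligned}
&dX=[(\oa+l\Psi)X+l(\alpha_1+\alpha_2)+b_0v_0^*]dt+\oc X\,dB,\\
&dZ=[(\oa+l\Psi)Z+lP]dt+\oc Z\,dB,\\
&d\alpha_i=-[\oa\alpha_i+\oc\beta_i+\Psi_i(l(\alpha_1+\alpha_2)+b_0v_0^*)]dt+\beta_i\,dB+\eta_i\,dA,\\
&dP=[p_0X+\overline p_0\overline X-(\oa+l\Psi)P-\oc Q-(\od-1)(\gamma(P+R))]dt+Q\,dB+R\,dA,\\
&X(0)=x_0,\quad Z(0)=0,\quad \alpha_i(\tau)=0,\quad P(\tau)=-r_0(\tau)Y(\tau).
\end{aligned}\right.
\end{equation}
\end{thm}

\begin{proof}
Consider \eqref{followers} and \eqref{leader} on $[0,\tau]$, with $v_0=q_0^{-1}b_0P_0$ and terminal conditions \eqref{junction}. Since $\kappa_i\le0$, this system is uniquely solvable, as in Theorem \ref{stages}. Substitute
\[
\alpha_i=P_i-W_i[X],\qquad P=P_0-W_1[Z]-W_2[Z]-r_0(\tau)Y(\tau)\I_{\tau_0\le t}.
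\]
By \eqref{W} we obtain \eqref{orig}, except that $\gamma r_0\od X$ stands in place of $-\gamma(P+R)$. These two processes agree. Indeed, the terminal condition gives $P(\tau_0-)+R(\tau_0)=-r_0(\tau)Y(\tau)$ on $\{\tau_0\le T\}$. By \eqref{comp}, this implies $\gamma(P+R+r_0\od X)=0$ a.e.\ on $[0,\tau)$. Every step is reversible.
\end{proof}

\begin{remark}
Put $\delta_1=b_0(\psi_{1,1},\psi_{2,1})$, $\overline\delta_1=b_0(\psi_{1,2},\psi_{2,2})$ and $\mathbf Z=(Z,Z)$. With Euclidean inner products,
\[
v_0^*=q_0^{-1}\big(b_0P+\langle\delta_1,\mathbf Z\rangle+\langle\overline\delta_1,\overline{\mathbf Z}\rangle\big).
\]
This is the formula of \cite[Theorem 3.4]{GHW}, and \eqref{orig} is the system of that theorem with $\eta_i\,dA$ added.

The first-stage Riccati system of \cite{GHW} omits the term $\gamma(\kappa_i-\Psi_i)$. Instead it asks deterministic functions to satisfy $\psi_{i,1}(\tau)=\widehat\kappa_i(\tau)$ and $\psi_{i,2}(\tau)=0$. If this can be done, the omitted term vanishes by \eqref{comp}, and the condition at $T$ holds because $\mathbb P(\tau=T)>0$. So, for the survival weight, Theorem \ref{form} covers the stagewise game whenever the Riccati functions of \cite{GHW} exist.
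\end{remark}

The last example shows that the jump martingales cannot be omitted, and that $\widehat\kappa_i$ cannot be used for Problem \ref{game}.

\begin{example}\label{ex:counter}
In Example \ref{ex:intro} we have $a=\overline a=c=\overline c=b_0=0$, while $b_i$, $\gamma$, $x_0$ and all cost weights equal $1$. The second-stage solution is $P_i=-X$ with $X(t)=X(\tau)e^{-2(t-\tau)}$. Its payoff gives
\[
\widehat\kappa_i(t)=\widehat\kappa(t):=-\tfrac34-\tfrac14e^{-4(T-t)}.
\]

(i) Let $\rho$ be $1$, $\chi$ or the survival weight. The first-stage system of \cite[Theorem 3.3]{GHW} is
\[
dX=(P_1+P_2)dt,\quad dP_i=(X+\overline X)dt+Q_i\,dB,\quad X(0)=1,\quad P_i(\tau)=\widehat\kappa(\tau)X(\tau).
\]
Suppose that it has an adapted solution. The continuous process $P_i-\widehat\kappa X$ vanishes at $\tau$, so by \eqref{comp} it vanishes on $[0,\tau]$. Hence $X'=2\widehat\kappa X$ and $(\widehat\kappa'+2\widehat\kappa^2)X=X+\overline X$ there. Letting $t\downarrow0$ gives $\widehat\kappa'(0)+2\widehat\kappa^2(0)=2$. This is impossible, since $\widehat\kappa'<0$ and $|\widehat\kappa|\le1$.

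(ii) For the survival weight, $X=e^{-2t}$ and $P_i=-X$ solve \eqref{followers}. Thus $v_i^*=-e^{-2t}$ in Problem \ref{game}. If the stagewise game had the same equilibrium, its $P_i$ would equal $-X$ before $\tau$ and jump to $\widehat\kappa X$ at $\tau$. Its drift would be $2X+(1+\widehat\kappa)X$, whereas \eqref{followers} requires $2X$. The two games therefore have different solutions.
\end{example}

\section{Conclusions}

Under Assumption \ref{ass}, the game of \cite{GHW} reduces to inverting $I+lK$ and minimizing one coercive quadratic functional. This gives existence, uniqueness and the corrected forward-backward description of the Stackelberg solution. The same argument solves the stagewise game when the mean before exit ignores the state after exit.

Riccati equations enter only as a change of variables. We obtained that form for the survival weight when \eqref{ric} has a deterministic solution, and we do not claim it for a general random intensity. A state feedback representation of the leader's control, left open in \cite{GHW}, is not addressed here.

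\begin{thebibliography}{99}\small
\bibitem{AJ} A. Aksamit and M. Jeanblanc, \emph{Enlargement of Filtration with Finance in View}, Springer, 2017.
\bibitem{BCS} A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, \emph{SIAM J. Control Optim.} 53 (2015), 1956--1981.
\bibitem{Bi} J.-M. Bismut, An introductory approach to duality in optimal stochastic control, \emph{SIAM Rev.} 20 (1978), 62--78.
\bibitem{CDH} Y. Chen, B. Djehiche and S. Hamad\`ene, Mean-field backward-forward stochastic differential equations and nonzero sum stochastic differential games, arXiv:1904.06193.
\bibitem{GHW} Z. Gou, N.-J. Huang and M.-H. Wang, A linear-quadratic mean-field stochastic Stackelberg differential game with random exit time, arXiv:2104.13528 (2021). All references are to the arXiv text.
\bibitem{H} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations, \emph{Stochastic Anal. Appl.} 17 (1999), 117--130.
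\bibitem{KW} H. Kunita and S. Watanabe, On square integrable martingales, \emph{Nagoya Math. J.} 30 (1967), 209--245.
\bibitem{K} S. Kusuoka, A remark on default risk models, \emph{Adv. Math. Econ.} 1 (1999), 69--82.
\bibitem{MY} L. Mou and J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method, \emph{J. Ind. Manag. Optim.} 2 (2006), 95--117.
\bibitem{P} H. Pham, Stochastic control under progressive enlargement of filtrations and applications to multiple defaults risk management, \emph{Stochastic Process. Appl.} 120 (2010), 1795--1820.
\bibitem{SC} M. Simaan and J. B. Cruz, Jr., On the Stackelberg strategy in nonzero-sum games, \emph{J. Optim. Theory Appl.} 11 (1973), 533--555.
\bibitem{SWW} J. Sun, H. Wang and Z. Wu, Mean-field linear-quadratic stochastic differential games, arXiv:2101.00412.
\bibitem{WZ} G. Wang and S. Zhang, A mean-field linear-quadratic stochastic Stackelberg differential game with one leader and two followers, \emph{J. Syst. Sci. Complex.} 33 (2020), 1383--1401.
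\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399.
\bibitem{WYY} Q. Wei, J. Yong and Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019), Art. 17.
\bibitem{YXW} Y. Yang, J. Xiong and Z. Wang, Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver, arXiv:2605.12950.
\bibitem{Y} J. Yong, A leader-follower stochastic linear quadratic differential game, \emph{SIAM J. Control Optim.} 41 (2002), 1015--1041.
\end{thebibliography}

\end{document}
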